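# A Domination Result for Particle Filters with Doubly Stochastic Sampling Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu, Schön and Ljung place the original particle filter, and the uniform variant used in much of the convergence theory, in one family indexed by a doubly stochastic matrix. We ask whether an error bound for the uniform variant is automatically a bound for the rest of the family. Suppose that the transition densities from any two states differ by at most a factor $\kappa$. We prove that every nonnegative function of the first $t$ unordered particle clouds has, for every filter in the family, an expectation at most $e^{10\kappa t}$ times its expectation for the uniform variant. This holds for any number of particles, and the order $\kappa t$ of the exponent is optimal. For the original filter we also obtain a comparison without the density condition, with a random factor that stays bounded in probability in nondegenerate linear Gaussian models. The main tool is an inequality for permanents.**

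## I. INTRODUCTION

This note compares the laws of the particle filters that Hu, Schön and Ljung [1] analyze together. Each of them uses $N$ particles to estimate the state of a system

$$x_{t+1}=f_t(x_t,v_t),\qquad y_t=h_t(x_t,e_t) \tag{1}$$

from the measurements $y_1,\dots,y_t$, where $v_t$ and $e_t$ are noises. In the prediction step, particle $i$ chooses its parent according to row $i$ of a doubly stochastic matrix $\alpha$. The identity matrix gives the *original filter* of Gordon *et al.* [2]. The matrix with all entries $1/N$ gives the *uniform filter*. As pointed out in [1], much of the earlier theory is written for the latter; see, e.g., [3].

In [1], one particular $L^p$ bound is established for all $\alpha$ at once. This suggests a more general question.

*Does every upper bound for the uniform filter imply the same bound for the other filters, up to a factor that does not depend on $N$?*

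A direct comparison suggests that it does not. The uniform filter gives each parent exactly one child only with probability $N!/N^N$, so matching the parent choices costs a factor of about $e^N$ per step. We show that process noise removes this cost. If the transition densities have ratio at most $\kappa$, the factor is $e^{10\kappa}$ per step, for every $\alpha$. For the original filter we obtain weaker transfer statements under conditions that allow Gaussian noise. Some condition beyond bounded densities is needed, since the two laws can otherwise become singular.

Earlier comparisons of sampling schemes for particle filters mainly concern conditional or asymptotic variances [5]–[7]. Hoeffding [8] compared independent Bernoulli trials with identically distributed ones for convex functions of their sum. The closest work is that of Han and Niles-Weed [9], refined in [10]. They bound, independently of $N$, the $\chi^2$-divergence between a randomly permuted independent sample and an i.i.d. sample from the average law, under hypotheses weaker than a bounded density ratio. Such a bound turns a probability $\varepsilon$ into $C\sqrt\varepsilon$. Here we bound the likelihood ratio at every point, so that $\varepsilon$ becomes $C\varepsilon$ and no convergence rate is lost. We know of no earlier comparison of this kind between particle filters.

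Section II fixes the model and the algorithm. Section III contains the comparison results and examples showing their limits, and Section IV concludes. The two underlying inequalities are proved in the appendix.

## II. BACKGROUND

### A. Models and Optimal Filters

The state is a Markov process on $\mathbb R^{n_x}$ with initial law $\pi_0$ and transition density $K(z|x)$. The measurements are fixed, and $\rho_s(x)=\rho(y_s|x)<\infty$ is the likelihood at time $s$. We write

$$(\nu,\phi)=\int\phi\,d\nu,\qquad K\phi(x)=\int K(z|x)\phi(z)\,dz,\qquad K_z(x)=K(z|x).$$

Starting from $\pi_{0|0}=\pi_0$, the optimal filter satisfies

$$(\pi_{s|s-1},\phi)=(\pi_{s-1|s-1},K\phi),\qquad (\pi_{s|s},\phi)=\frac{(\pi_{s|s-1},\rho_s\phi)}{(\pi_{s|s-1},\rho_s)}. \tag{2}$$

### B. Particle Filters

Let $\alpha_j^i\ge0$ and $\sum_j\alpha_j^i=\sum_i\alpha_j^i=1$. The matrix may change with time and may depend on all particles generated so far.

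**Algorithm 1: Particle filter**

1. Draw $x_0^1,\dots,x_0^N$ independently from $\mu_0=\pi_0$, and set $s=1$.
2. Draw $\tilde x_s^i\sim\sum_j\alpha_j^iK(\cdot|x_{s-1}^j)$ independently for $i=1,\dots,N$. Let $\eta_s=N^{-1}\sum_i\delta_{\tilde x_s^i}$.
3. Define $\mu_s$ by $(\mu_s,\phi)=(\eta_s,\rho_s\phi)/(\eta_s,\rho_s)$.
4. Draw $x_s^1,\dots,x_s^N$ independently from $\mu_s$, increase $s$, and return to step 2.

If $(\eta_s,\rho_s)=0$, the filter stops and all later clouds are a fixed cemetery symbol. The algorithm of [1] also rejects clouds whose average likelihood is below a threshold. Remark 3.2 deals with that step.

We write $P_\alpha,E_\alpha$ for probability and expectation. The subscripts $I$ and $U$ refer to the original and the uniform filter.

A *loss* is any measurable function $F=F(\eta_1,\dots,\eta_t)\ge0$, which may depend on $N$. Examples are $|(\mu_t,\phi)-(\pi_{t|t},\phi)|^p$ with $\phi$ unbounded, indicators of large errors, and positive or negative powers of the likelihood estimate $\prod_s(\eta_s,\rho_s)$. Errors after the last resampling are also covered, since their conditional expectation given the clouds does not involve $\alpha$. Functions of the genealogy are not covered.

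## III. GENERAL COMPARISON RESULT

For a probability measure $\nu$, define

$$\chi_\nu(z)=\frac{(\nu,K_z^2)}{(\nu,K_z)^2},\qquad J(\nu)=\int\frac{(\nu,K_z^2)}{(\nu,K_z)}\,dz, \tag{3}$$

where only points with $0<(\nu,K_z)<\infty$ are considered. The following three conditions are used separately.

**C1.** $K(z|x)\le\kappa K(z|x')$ for all $z,x,x'$.

**C2.** $K(z|x)\le\bar K(z)$ for all $z,x$, where $L=\int\bar K(z)\,dz<\infty$.

**C3.** For $s=1,\dots,t$, the function $\rho_s$ is bounded, $(\pi_{s|s-1},\rho_s)>0$, and $J(\pi_{s-1|s-1})<\infty$.

*Remark 3.1:* For $x_{t+1}=f(x_t)+v_t$ with $f$ bounded, C1 holds for Laplace or Student noise, and C2 holds for nondegenerate Gaussian noise. C3 holds for linear Gaussian models with nonsingular noise covariances. In that case $J=\det(I+Q^{-1}A\Sigma A^T)$, where $A$ is the system matrix, $Q$ the process noise covariance and $\Sigma$ the filter covariance.

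**Theorem 3.1:** If C1 holds, then for all $N$, $t$, $\alpha$ and every loss $F$,

$$E_\alpha F\le e^{10\kappa t}\,E_UF. \tag{4}$$

*Proof.* Let $\mathcal F_s$ contain everything generated up to and including the prediction at time $s$, with $\mathcal F_0$ trivial. Let $\mathcal Q(\nu,\cdot)$ be the law of the empirical measure of a vector with density

$$q_\nu(z_1,\dots,z_N)=E\prod_{i=1}^N\frac1N\sum_{j=1}^NK(z_i|X_j), \tag{5}$$

where the $X_j$ are i.i.d. with law $\nu$. Under $P_U$, the conditional law of $\eta_s$ given $\mathcal F_{s-1}$ is $\mathcal Q(\mu_{s-1},\cdot)$.

**1: Prediction.** Condition on $\mathcal F_{s-1}$, on the parents $x_{s-1}^j$ and on $\alpha$. The new particles are independent, with densities $k_i=\sum_j\alpha_j^iK(\cdot|x_{s-1}^j)$. Since the columns of $\alpha$ sum to one,

$$\bar k:=\frac1N\sum_ik_i=\frac1N\sum_jK(\cdot|x_{s-1}^j).$$

A uniformly random relabeling leaves $\eta_s$ unchanged. It gives the particles the joint density $\operatorname{per}(M)/N!$, where $M_{ij}=k_j(z_i)$ and per denotes the permanent. By C1, the entries in any row of $M$ are within a factor $\kappa$ of each other. Lemma A.1 in the appendix therefore bounds this density by $e^{10\kappa}\prod_i\bar k(z_i)$.

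**2: Resampling.** This bound does not involve $\alpha$. Given $\mathcal F_{s-1}$, the parents are i.i.d. with law $\mu_{s-1}$. Averaging over them gives, for every $G\ge0$,

$$E_\alpha[G(\eta_s)\,|\,\mathcal F_{s-1}]\le e^{10\kappa}\int G(\eta)\,\mathcal Q(\mu_{s-1},d\eta). \tag{6}$$

**3: Induction.** Put $F_t=F$ and

$$F_{s-1}(\eta_1,\dots,\eta_{s-1})=\int F_s(\eta_1,\dots,\eta_{s-1},\eta)\,\mathcal Q(\mu_{s-1},d\eta), \tag{7}$$

with the cemetery symbol absorbing. Then $F_0=E_UF$, and (6) gives $E_\alpha F_s\le e^{10\kappa}E_\alpha F_{s-1}$. This proves (4). □

The same argument compares resampling schemes.

**Corollary 3.1:** Assume C1. In the original filter, replace step 4 by any rule under which the $x_s^i$ are conditionally independent and their conditional laws average to $\mu_s$. Stratified and residual resampling are examples. The resulting filter satisfies $EF\le e^{10\kappa t}E_IF$ for every loss $F$.

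*Proof.* Given $\mathcal F_{s-1}$, the new particles are independent. Their densities are mixtures of the $K(\cdot|x)$ and average to $(\mu_{s-1},K_z)$. By Lemma A.1, their symmetrized density is at most $e^{10\kappa}\prod_i(\mu_{s-1},K_{z_i})$. The product is the conditional density for the original filter, so step 3 applies with this density in place of (5). □

For the original filter, C1 can be dropped if the constant is allowed to be random. Define

$$\Lambda_t=\sum_{s=1}^t\sum_{i=1}^N\min\left\{1,\frac{\chi_{\mu_{s-1}}(\tilde x_s^i)}N\right\}, \tag{8}$$

with no terms after the filter has stopped.

**Theorem 3.2:** For every model, all $N,t$ and every loss $F$,

$$E_I\big[Fe^{-8\Lambda_t}\big]\le E_UF. \tag{9}$$

This has the following consequences.

(i) Under C2, for every $q>1$,

$$E_IF\le\exp\big(tL(e^{8/(q-1)}-1)\big)\,(E_UF^q)^{1/q}. \tag{10}$$

(ii) Under C3, $c_t:=\sup_NE_I\Lambda_t<\infty$. For every $a>0$ and every event $A$ determined by $\eta_1,\dots,\eta_t$,

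$$P_I(A)\le e^{8a}P_U(A)+c_t/a. \tag{11}$$

In particular, for fixed $t$, $P_U(A_N)\to0$ implies $P_I(A_N)\to0$.

*Proof.* **1: Change of measure.** Under $P_I$, given $\mathcal F_{s-1}$, the particles $\tilde x_s^i$ are i.i.d. with density $(\nu,K_z)$, where $\nu=\mu_{s-1}$. Lemma A.2, applied to $g_i=K_{z_i}/(\nu,K_{z_i})$, gives

$$\prod_i(\nu,K_{z_i})\,\exp\Big(-8\sum_i\min\{1,\chi_\nu(z_i)/N\}\Big)\le q_\nu(z_1,\dots,z_N).$$

With $F_s$ as in (7), it follows that $E_I[F_se^{-8\Lambda_s}]\le E_I[F_{s-1}e^{-8\Lambda_{s-1}}]$. This proves (9).

**2: Proof of (i).** Under C2, $(\nu,K_z^2)\le\bar K(z)(\nu,K_z)$, so $J(\nu)\le L$ for all $\nu$. The $N$ terms of (8) at time $s$ are conditionally independent, lie in $[0,1]$, and have conditional mean at most $L/N$. For $\theta>0$ and $0\le u\le1$ we have $e^{\theta u}\le1+(e^\theta-1)u$. Hence

$$E_Ie^{\theta\Lambda_t}\le\exp\big(tL(e^\theta-1)\big).$$

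Hölder's inequality for the product $(Fe^{-8\Lambda_t/q})\,e^{8\Lambda_t/q}$, together with (9), gives (10).

**3: Proof of (ii).** We use the standard unnormalized particle measures [4]. Put

$$\bar\rho_s=\frac{\rho_s}{(\pi_{s|s-1},\rho_s)},\qquad W_s=\prod_{u=1}^s(\eta_u,\bar\rho_u),\qquad\Gamma_s=W_s\mu_s,$$

with $W_s=0$ and $\Gamma_s=0$ once the filter has stopped. There are constants $d_s$, independent of $N$, such that for $\phi\ge0$,

$$E_I(\Gamma_s,\phi)=(\pi_{s|s},\phi),\qquad\operatorname{Var}_I(\Gamma_s,\phi)\le\frac{d_s}N(\pi_{s|s},\phi^2). \tag{12}$$

Indeed, this holds at time $0$ with $d_0=0$. Given $\mathcal F_{s-1}$, the variable $(\Gamma_s,\phi)$ has mean $(\Gamma_{s-1},K(\bar\rho_s\phi))$ and variance at most $N^{-1}W_{s-1}(\Gamma_{s-1},K(\bar\rho_s^2\phi^2))$. The factor $W_{s-1}$ is bounded independently of $N$, and

$$(K(\bar\rho_s\phi))^2\le K(\bar\rho_s^2\phi^2)\le\|\bar\rho_s\|_\infty K(\bar\rho_s\phi^2).$$

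So (12) follows by induction from (2).

The conditional mean of $\Lambda_{s+1}-\Lambda_s$ given $\mathcal F_s$ is

$$\int\min\left\{N(\mu_s,K_z),\frac{(\mu_s,K_z^2)}{(\mu_s,K_z)}\right\}dz\le N.$$

By (12) with $\phi=1$, the event $W_s<1/2$ has probability at most $4d_s/N$. Put $m_z=(\pi_{s|s},K_z)$. If $m_z=0$, the integrand vanishes almost surely. Otherwise, on $W_s\ge1/2$, it is at most

$$\frac{2(\Gamma_s,K_z^2)}{m_z}+Nm_z\mathbf 1\{(\Gamma_s,K_z)<m_z/2\}.$$

By (12) and Chebyshev's inequality, this has expectation at most $(2+4d_s)(\pi_{s|s},K_z^2)/m_z$. Integration over $z$ gives

$$E_I(\Lambda_{s+1}-\Lambda_s)\le4d_s+(2+4d_s)J(\pi_{s|s}).$$

Thus $c_t<\infty$. To obtain (11), use (9) on the event $\Lambda_t\le a$ and Markov's inequality on its complement. □

*Remark 3.2:* Suppose that step 2 is repeated until $(\eta_s,\rho_s)\ge\gamma_s$, as in [1]. Let $R$ count all clouds drawn through time $t$. The test is a symmetric function of the particles, so step 1 in the proof of Theorem 3.1 applies to each attempt. Under C1 this gives

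$$E_\alpha[F;R=r]\le e^{10\kappa r}E_U[F;R=r].$$

Inequality (9) holds on the event $R=t$, where the algorithm coincides with Algorithm 1.

The next proposition shows the limits of these results.

**Proposition 3.1:**

(i) For every integer $\kappa\ge3$ there is a model satisfying C1 with the following properties, for each $t\ge1$. If $E_IF\le CE_UF$ for all $N$ and all losses, then $C\ge(5/4)^{(\kappa-2)t/2}$. No finite $C$ gives $E_UF\le CE_IF$ for all $N$ and all losses.

(ii) There is a model with $K$ and $\rho$ bounded in which the total variation distance between the laws of $\eta_1$ under $P_I$ and $P_U$ tends to one as $N\to\infty$.

*Proof.* In both examples $\rho_s$ is a positive constant.

(i) Put $d=\kappa-1$. Let $\pi_0$ be uniform on $[0,d)$, read states modulo $d$, and set

$$K(z|x)=\tfrac12\mathbf 1\{\lfloor z\rfloor=\lfloor x\rfloor\}+\tfrac1{2d},\qquad 0\le z<d.$$

Then C1 holds. Let $p_s$ be the vector of $\eta_s$-masses of the $d$ unit cells, let $p_0=u=(1/d,\dots,1/d)^T$, and define

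$$\xi_s=\sqrt N\big(p_s-\tfrac12p_{s-1}-\tfrac12u\big),\qquad S=I/d-uu^T.$$

For both filters, $p_s\to u$ in probability. By the multinomial central limit theorem, the conditional law of $\xi_s$ under $P_I$ tends to $\mathcal N(0,S)$. Under $P_U$, prediction contributes covariance $S$ and the preceding resampling contributes $S/4$, so the limit is $\mathcal N(0,5S/4)$.

These limits do not depend on the past, so $\xi_1,\dots,\xi_t$ are asymptotically independent. The two joint limits are Gaussian laws on the same space of dimension $t(d-1)$. Their density ratio is $(5/4)^{t(d-1)/2}$ at the origin and tends to zero at infinity. Taking $F$ to be the indicator of a small ball proves both claims.

(ii) Let $\pi_0$ be standard Gaussian and $K(z|x)=\mathbf 1\{\lfloor z\rfloor=\lfloor x\rfloor\}$. Fix $d$ unit cells, and let $\xi$ be $\sqrt N$ times the vector of their centered $\eta_1$-masses. As above, $\xi$ converges in law to $\mathcal N(0,S_d)$ under $P_I$ and to $\mathcal N(0,2S_d)$ under $P_U$, with $S_d$ nonsingular. Let first $N\to\infty$ and then $d\to\infty$. The probability of $\xi^TS_d^{-1}\xi\le3d/2$ tends to one under $P_I$ and to zero under $P_U$. □

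## IV. CONCLUSION

When the transition densities have ratio at most $\kappa$, any upper bound on an expected loss for the uniform filter holds for all doubly stochastic sampling weights, up to the factor $e^{10\kappa t}$. For the original filter, weaker forms of this transfer hold under C2 or C3. The exponential dependence on $t$ cannot be removed for general losses, so the results do not by themselves transfer time-uniform estimates. Lemma A.1 also applies outside filtering, to any nonnegative symmetric statistic of independent observations whose densities are within a constant factor of each other.

## APPENDIX

**Lemma A.1:** Let $M$ be a nonnegative $N\times N$ matrix with $M_{ij}\le\kappa M_{ij'}$ for all $i,j,j'$, where $\kappa\ge1$. Let $\bar M_i$ be the mean of row $i$. Then

$$\frac{\operatorname{per}M}{N!}\le e^{10\kappa}\prod_{i=1}^N\bar M_i. \tag{13}$$

*Remark A.1:* Bounds of Bregman type [11] lose a power of $N$ on this class of matrices. McCullagh [12] gives an asymptotic determinantal formula for the corresponding ratio when the matrix is doubly stochastic. Inequality (13) holds for every $N$, and its exponent has the optimal order by Proposition 3.1. Step 2 below uses the random-order entropy method of Radhakrishnan [13], with marginal distributions as in Cuckler and Kahn [14]. The splitting in step 1 and the two estimates in step 3 remove the dependence on $N$.

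*Proof.* A zero entry forces a zero row. After scaling the rows, we may therefore assume $1\le M_{ij}\le\kappa$.

**1: Splitting.** Define

$$\epsilon_i=\frac1{2\bar M_i},\qquad B_{ij}=\frac{M_{ij}-1/2}{N(\bar M_i-1/2)},$$

and put $\omega=\sum_i\epsilon_i$, $m=\lceil\omega\rceil$ and $n=\lceil2\kappa-1\rceil$. Then $1\le m\le N$, each row $B_i$ is a probability vector, and

$$\frac{M_{ij}}{\bar M_i}=\epsilon_i+(1-\epsilon_i)NB_{ij},\qquad B_{ij}\le nB_{ij'},\qquad B_{ij}\le\frac{4\kappa\epsilon_i}N. \tag{14}$$

For a set $T$ of rows, let $R_T$ be the average of $\prod_{i\in T}NB_{i\tau(i)}$ over all permutations $\tau$. Expanding the product in the permanent gives

$$\frac{\operatorname{per}M}{N!\prod_i\bar M_i}=ER_T, \tag{15}$$

where the random set $T$ omits each row $i$ independently with probability $\epsilon_i$.

Write $k=|T|$ and $d=N-k$. We claim that for each fixed $T$,

$$R_T\le e^{4\sqrt e\,\kappa}\prod_{j=d+1}^m\Big(1+\frac nj\Big), \tag{16}$$

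where an empty product is one. For $k\le1$ we have $R_T=1$. The case $d=0$ follows from the case $d=1$, because $NB_{ij}\le n$. So assume $2\le k\le N-1$.

**2: Entropy.** Let $\sigma$ be a random injection from $T$ to $\{1,\dots,N\}$, with probability proportional to $\prod_{i\in T}B_{i\sigma(i)}$. The normalizing constant is $Z=R_T\prod_{l=0}^{k-1}(1-l/N)$. Put

$$P_{ij}=P(\sigma(i)=j),\qquad c_j=\sum_{i\in T}P_{ij},\qquad D=\sum_{i\in T}\sum_jP_{ij}^2.$$

With $H$ denoting entropy, $\log Z=H(\sigma)+\sum_{i,j}P_{ij}\log B_{ij}$.

Reveal $\sigma$ along a uniformly random ordering $i_1,\dots,i_k$ of $T$, independent of $\sigma$. After $l$ values have been revealed, the unused columns have mass

$$a_l=1-\sum_{u\le l}P_{i_{l+1},\sigma(i_u)}$$

under the row $P_{i_{l+1}}$. The conditional entropy of the next value is at most its cross-entropy with the distribution $P_{i_{l+1},j}/a_l$ on those columns. The chain rule and Jensen's inequality give

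$$H(\sigma)\le\sum_{i\in T}H(P_i)+\sum_{l=0}^{k-1}\log Ea_l.$$

Since $\sum_jc_j^2\ge k^2/N$,

$$Ea_l=1-l\,\frac{\sum_jc_j^2-D}{k(k-1)}\le1-\frac lN+\frac{lD}{k(k-1)}.$$

Writing KL for relative entropy, we obtain

$$\log R_T\le-\sum_{i\in T}\mathrm{KL}(P_i\|B_i)+\sum_{l=1}^{k-1}\log(1+Dw_l),\qquad w_l=\frac{lN}{k(k-1)(N-l)}. \tag{17}$$

**3: Early and late terms.** First consider the terms with $N-l>m$. We have $w_l\le l/(k(k-1))+1/(N-l)$, so these weights sum to at most $\beta:=\frac12+\log(N/m)$. The corresponding logarithms sum to at most $\beta D$. The variational inequality for relative entropy gives, for each row,

$$\beta\sum_jP_{ij}^2-\mathrm{KL}(P_i\|B_i)\le\log\sum_jB_{ij}e^{\beta P_{ij}}\le(e^\beta-1)\sum_jB_{ij}P_{ij}\le e^\beta\,\frac{4\kappa\epsilon_i}N.$$

Hence the early terms and the relative entropies in (17) together contribute at most $4\kappa e^\beta\omega/N\le4\sqrt e\,\kappa$.

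For the terms with $N-l\le m$ we bound $D$ directly. Fix $i$ and $j$. From an injection with $\sigma(i)=j$, form $d$ new injections by moving $i$ to an unused column. All injections obtained in this way are distinct and leave $j$ unused. By (14), a move reduces the weight by at most a factor $n$. Thus $dP_{ij}\le n(1-c_j)$, and

$$D\le\frac nd\sum_jc_j(1-c_j)\le\frac nd\Big(k-\frac{k^2}N\Big)=\frac{nk}N.$$

It follows that $Dw_l\le n/(N-l)$. Since $N-l\ge d+1$, this proves (16).

**4: Averaging.** The product in (16) is at most $1+\binom{m+n}n/\binom{d+n}n$. For the random set in (15), $Ex^d\le e^{-\omega(1-x)}$ when $0\le x\le1$. Therefore

$$E\binom{d+n}n^{-1}=n\int_0^1(Ex^d)(1-x)^{n-1}dx\le\min\Big\{1,\frac{n!}{\omega^n}\Big\}.$$

If $\omega\le n$, then $m\le n$, and the expected product is at most $1+\binom{2n}n\le4^n$. If $\omega>n$, then $m+n\le3\omega$, and it is at most $1+3^n\le4^n$. Finally, $n\le2\kappa$ and $4\sqrt e+2\log4<10$. So (13) follows from (15) and (16). □

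**Lemma A.2:** Let $X_1,\dots,X_N$ be i.i.d. with law $\nu$, and let $g_1,\dots,g_N\ge0$ satisfy $(\nu,g_i)=1$. Put

$$\bar g_i=\frac1N\sum_jg_i(X_j),\qquad\delta_i=\min\Big\{1,\frac{(\nu,g_i^2)}N\Big\},\qquad\Delta=\sum_i\delta_i.$$

Then $Z:=E\prod_i\bar g_i\ge e^{-8\Delta}$.

*Proof.* Note that $\Delta\ge1$, since $(\nu,g_i^2)\ge1$.

**1: An inverse moment.** We first show that

$$E(\bar g_i+\delta_i)^{-1}\le1. \tag{18}$$

This is clear if $\delta_i=1$. Otherwise $(\nu,g_i^2)=N\delta_i$. For $u>0$, apply Jensen's inequality under the law $g_i\,d\nu$ to the convex function $x\mapsto(1-e^{-ux/N})/x$. This gives

$$1-(\nu,e^{-ug_i/N})\ge\frac{1-e^{-u\delta_i}}{N\delta_i}.$$

Consequently,

$$E\frac1{\bar g_i+\delta_i}\le\int_0^\infty e^{-u\delta_i}\exp\Big(-\frac{1-e^{-u\delta_i}}{\delta_i}\Big)du=1-e^{-1/\delta_i},$$

which proves (18). In particular, $E\log(\bar g_i+\delta_i)\ge0$.

**2: Auxiliary labels.** Given $X=(X_1,\dots,X_N)$, assign independent labels to the indices $i$. Index $i$ receives label $j\in\{1,\dots,N\}$ with probability

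$$p_{ij}=\frac{g_i(X_j)}{N(\bar g_i+\delta_i)},$$

and label $0$ otherwise. Let $r$ count the indices with label $0$, and let $V$ count the unused labels in $\{1,\dots,N\}$. Then $V\ge r$, and $Er\le\Delta$ by (18).

Expand $Z$ as a sum over all maps from indices to $\{1,\dots,N\}$. For a set $S$ of indices, let $Z_S\le Z$ be the part of the sum in which no index in $S$ shares its image with another index. Each factor belonging to $S$ then integrates to one. With $(V)_r=V(V-1)\cdots(V-r+1)$, it follows that

$$E\Big[\frac{(V)_r}{N^r}\prod_i(\bar g_i+\delta_i)\Big]=\sum_SZ_S\prod_{i\in S}\delta_i\le e^\Delta Z.$$

Jensen's inequality, step 1 and $(V)_r\ge(V/e)^r$ now give

$$-\log Z\le\Delta+E\big[r\log(eN/V)\big], \tag{19}$$

where the expression in brackets is zero when $r=0$.

**3: Unused labels.** Call $i$ *heavy* if $\max_jp_{ij}>1/2$. A heavy index has $\bar g_i<1/2$ or $\max_jg_i(X_j)>N/4$. By Chebyshev's inequality and a union bound, $i$ is heavy with probability at most $20\delta_i$. So the probability of having more than $N/2$ heavy indices is at most $40\Delta/N$.

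Outside that event, the set $G$ of labels $j$ with $\max_ip_{ij}\le1/2$ has at least $N/2$ elements. Using $1-p\ge4^{-p}$ on $[0,1/2]$ and convexity,

$$E[V|X]\ge\sum_{j\in G}4^{-\sum_ip_{ij}}\ge|G|\,4^{-N/|G|}\ge\frac N{32}.$$

Given $X$, the events that two distinct labels are unused are negatively correlated, because $1-p_{ij}-p_{ij'}\le(1-p_{ij})(1-p_{ij'})$. Thus $\operatorname{Var}(V|X)\le E[V|X]$, and Chebyshev's inequality yields

$$P(V<N/64)\le\frac{40\Delta+128}N\le\frac{168\Delta}N.$$

Finally, $r\le V$ and $x\log(b/x)\le b/e$ imply

$$r\log(eN/V)\le r\log(64e)+\frac N{64e}\mathbf 1\{V<N/64\}.$$

Substitution in (19) gives

$$-\log Z\le\Big(1+\log(64e)+\frac{168}{64e}\Big)\Delta<8\Delta.\qquad\square$$
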